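# THE EVALUATION COMPLEXITY OF PATH-FOLLOWING FOR DUAL-DEGENERATE PARAMETRIC OPTIMIZATION PROBLEMS ON LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many evaluations of the problem functions and their derivatives a deterministic algorithm needs to carry a local solution of a parametric nonlinear program from $t=0$ to $t=1$ with error $\varepsilon$ in the maximum norm. Work spent on subproblems is not counted. The programs may be nonconvex. They have $N$ blocks of bounded size coupled along edges of $\mathbb Z^d$, and the parameter enters linearly. Along the path they satisfy uniform smoothness bounds and uniform versions of the Mangasarian–Fromovitz and general strong second-order conditions. No independence or rank condition is assumed.

For $d=1$, the case of discrete-time optimal control, the worst-case count is of order $\log\log(1/\varepsilon)$ for every horizon. For $d=2$ it is of order $\Lambda/\log\Lambda+\log\log(1/\varepsilon)$, where $\Lambda=3+\min\{\log N,\varepsilon^{-2}\}$. For $d\ge3$ it is of order $\sqrt N+\log\log(1/\varepsilon)$. A predictor-corrector method that estimates neither multipliers nor active sets attains all three bounds. The lower bounds persist under the constant rank constraint qualification and with derivatives of every order.

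**Key words.** parametric optimization, path-following, dual-degeneracy, evaluation complexity, graph-structured programs

**AMS subject classifications.** 90C30, 90C31, 90C60

## 1. Introduction.

We study the parametric program

$$
\begin{array}{ll}
\min_{x\in\mathbb R^n} & f(x)-t\,a^Tx\\
\text{subject to} & c_i(x)-tb_i=0,\ i\in\mathcal E,\\
& c_i(x)-tb_i\ge0,\ i\in\mathcal I,
\end{array}\tag{1.1}
$$

and the task of carrying a known local solution at $t=0$ to $t=1$. This is the canonically perturbed problem of Kungurtsev and Jäschke [9].

We add the sparsity found in applications. Let $G$ be a finite subgraph of the nearest-neighbor lattice $\mathbb Z^d$, with vertex set $V$. Each vertex $v$ owns a block $x_v$ of variables, a term $f_v$ of the objective $f=\sum_vf_v$, and some of the constraints. The functions owned by $v$ depend only on the blocks of $v$ and its neighbors. The case $d=1$ contains optimal control over a horizon of $|V|$ stages. Larger $d$ describes arrays of coupled subsystems, possibly with time as one axis.

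Bounds on states and controls often make the active gradients dependent, and the multipliers may then jump along the path. It is asked in [9, section 4.2] whether a uniform theory, and hence finite termination, is available in that situation. Real-time use requires a second kind of uniformity as well: the number of iterations should not grow with the size of the model.

In this paper we find the optimal number of iterations as a function of size and accuracy, under uniform versions of the smoothness, Mangasarian–Fromovitz, and second-order assumptions of [9]. On the line, convergence can be superlinear uniformly in the size. In the plane, the best size-independent error after $K$ evaluations is of order $(K\log K)^{-1/2}$. From dimension three on, no deterministic method has a size-independent guarantee.

### 1.1. Notation.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. For $\psi:V\to\mathbb R$, the vector $\psi x$ has blocks $\psi_vx_v$. If $v$ owns constraint $i$, we put $\psi_i=\psi_v$, which defines $\psi y$ for dual vectors. Summing over the edges of $G$, let

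$$\mathcal D(\psi)=\sum_{v\sim v'}(\psi_v-\psi_{v'})^2 .$$

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and on the number $M\ge1$ introduced next.

### 1.2. Definitions.

Let $P(\bar a,\bar b)$ denote (1.1) with $(ta,tb)$ replaced by $(\bar a,\bar b)$. A *KKT pair* $(x,y)$ consists of a feasible $x$ and a multiplier $y$ such that

$$\nabla f(x)-\bar a=\nabla c(x)y,\qquad y_{\mathcal I}\ge0,\qquad y_i(c_i(x)-\bar b_i)=0\ \text{ for all } i .$$

Put $H(x,y)=\nabla^2f(x)-\sum_iy_i\nabla^2c_i(x)$.

We use the abbreviations of [9]. LICQ and CRCQ are the linear independence and constant rank constraint qualifications. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a KKT point exactly when its multiplier set is bounded [5]. The general strong second-order sufficient condition (GSSOSC) requires, for every multiplier $y$, that $H(x,y)$ be positive definite on

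$$\{w:\nabla c_i(x)^Tw=0\text{ whenever } i\in\mathcal E\text{ or }y_i>0\}.$$

To compare problems of different sizes we need these last two conditions with constants.

**DEFINITION 1.1 ($M$-regular point).** Let $\bar x$ be a KKT point of $P(\bar a,\bar b)$. Let $Y$ be the convex set of approximate multipliers $y$ defined by

$$y_{\mathcal I}\ge0,\qquad y_i=0\ \text{ if }\ c_i(\bar x)-\bar b_i>1/M,\tag{1.2}$$

and $\|\nabla f(\bar x)-\bar a-\nabla c(\bar x)y\|_\infty\le1/M$. We call $\bar x$ *$M$-regular* if the following hold.

- **(R1)** On $\|x-\bar x\|_\infty\le1/M$, every $f_v$ and $c_i$ has gradient and Hessian of norm at most $M$, and an $M$-Lipschitz Hessian.
- **(R2)** $\|y\|_\infty\le M$ for all $y\in Y$.
- **(R3)** For all $y\in Y$ and all $w$,
$$w^TH(\bar x,y)w+M\,\Pi_y(w)\ge\|w\|^2/M,$$
where
$$\Pi_y(w)=\sum_{i\in\mathcal E}(\nabla c_i(\bar x)^Tw)^2+\sum_{i\in\mathcal I}y_i(\nabla c_i(\bar x)^Tw)^2 .$$

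An $M$-regular point is $M'$-regular for $M'\ge M$. For a single smooth problem, regularity for some $M$ is equivalent to the MFCQ and the GSSOSC (Lemma 4.1).

**DEFINITION 1.2 (problem class).** The class $\mathcal P_d(M,N)$ consists of problems (1.1) with $C^2$ functions, each with a continuous path $x^*:[0,1]\to\mathbb R^n$, such that:

- $G\subset\mathbb Z^d$ has at most $N$ vertices, each owning at most $M$ variables and at most $M$ constraints;
- $\|a\|_\infty\le1$ and $\|b\|_\infty\le1$;
- $x^*(t)$ is an $M$-regular point of $P(ta,tb)$ for every $t$.

**DEFINITION 1.3 (evaluation complexity).** An algorithm is given $G$, the block structure, $a$, $b$, $M$, and $x^*(0)$. One *evaluation*, at any point of its choice, returns the values, gradients, and Hessians of all $f_v$ and $c_i$. Computation between evaluations is unrestricted. Let $\mathcal K_d(M,N,\varepsilon)$ be the least $K$ for which some deterministic algorithm, using at most $K$ evaluations, returns $\hat x$ with $\|\hat x-x^*(1)\|_\infty\le\varepsilon$ for every problem in $\mathcal P_d(M,N)$.

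One iteration of sequential quadratic programming (SQP), or of a similar method, costs one evaluation.

## 2. Background.

### 2.1. Previous results and contribution of this paper.

Tracking theorems under strong regularity, which includes the LICQ, appear in [3, 19]. Dontchev, Krastanov, Rockafellar, and Veliov [4] show that strong regularity is uniform along a path and obtain a fixed step size.

Kungurtsev and Jäschke [9] replace the LICQ by the MFCQ and the CRCQ, and cross multiplier jumps with a linear program. Their estimates hold separately at each $t$. Kungurtsev [8], building on Wright's strict working sets [18], has recently obtained a uniform quadratic estimate. It assumes the MFCQ, a relaxed constant rank condition, uniform strong second-order sufficiency, and a cover by regular working sets accessible to the algorithm.

Without a rank condition, the MFCQ and the GSSOSC give a locally unique continuous solution [7], which is Hölder continuous with exponent $1/2$ [6]. Quadratically constrained subproblems give local superlinear convergence under the MFCQ and quadratic growth [1]. These results concern one fixed problem and do not control the dependence of their constants on its size.

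Size-independent sensitivity bounds are known under stronger regularity; see [12] for dynamic programs and [10] for applications to predictive control. The closest result is that of Shin, Anitescu, and Zavala [17], whose graph model we use. They prove exponential decay of sensitivity under a uniform LICQ and a uniform strong second-order condition. Their bounds are summable on every $\mathbb Z^d$, so the dimension plays no qualitative role there. Rebeschini and Tatikonda [15] relate the sensitivity of equality constrained network flows to Green functions of random walks.

This paper contributes matching upper and lower bounds for $\mathcal K_d$ (Theorem 4.5). The upper bounds use a localized stability inequality that requires bounded, but not continuous, multipliers. Its proof adapts the cutoff argument behind the Caccioppoli inequality for elliptic equations.

The lower bounds use resisting oracles in the manner of Nemirovsky and Yudin [13]. The term $\log\log(1/\varepsilon)$ is classical [2, 13], and we reprove it only to fit our class. The other two terms come from constructions that we believe are new. One is a cascade that repeatedly amplifies undetected nonlinearities. The other uses multiplier jumps to drive an angle through order $\sqrt N$ revolutions.

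### 2.2. Illustrative example.

Let $Q$ be a connected graph with a distinguished vertex $o$ and oriented edge–vertex incidence matrix $B$. Choose $\alpha\in(0,1]$ so that the effective resistance between $o$ and every vertex is at most $\alpha^{-2}$. For *inputs* $q_v$, consider

$$
\begin{array}{ll}
\min_{u,z,s} & \frac12\|u\|^2+\frac12z^2+\sum_vs_v\\
\text{subject to} & (B^Tu)_v+\alpha z\,\mathbf 1_{v=o}+s_v\ge q_v,\quad s_v\ge0,\qquad v\in Q .
\end{array}\tag{2.1}
$$

Each edge variable is owned by one endpoint of its edge, and $z$ is owned by $o$. We call (2.1) a *collector* with *output* $z$.

**LEMMA 2.1.** *If $q\ge0$ and $\bar q:=\sum_vq_v\le\alpha^2/2$, then (2.1) has a KKT point, linear in $q$, with $s=0$, $\|u\|_\infty\le1$, and $z=\bar q/\alpha$. Its multipliers lie in $[0,1]$.*

*Proof.* Let $\pi^v$ be the potential of a unit current from $v$ to $o$, with $\pi^v_o=0$. Then $B^TB\pi^v=\mathbf 1_v-\mathbf 1_o$, and $0\le\pi^v\le\alpha^{-2}$ by the maximum principle. The vector $y=\bar q\alpha^{-2}\mathbf 1+\sum_vq_v\pi^v$ therefore has entries in $[0,1]$. With $u=By$, $z=\alpha y_o$, and $s=0$, all constraints are active, and $(y,\mathbf 1-y)$ is a multiplier. ∎

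In a box of side $\ell\ge2$, the effective resistance between any two vertices is at most $C\log\ell$ in $\mathbb Z^2$ and at most $C$ in $\mathbb Z^3$, with $C$ absolute [11, Chapter 2]. In a cube with $N$ vertices, inputs of order $1/N$ thus move the output by an amount of order one. Yet the coefficients and multipliers of (2.1) stay bounded.

## 3. Algorithm.

### 3.1. Overview.

The method stores only a primal point. A strictly convex quadratic program moves this point along the path, and a second-order corrector refines it at $t=1$. Neither subproblem contains a multiplier estimate, so no jump step is needed. The parameters $\gamma,\rho,h,\sigma,j$ depend only on $d$ and $M$ and are fixed in section 4.3.

### 3.2. Algorithm description.

**3.2.1. Predictor.** At $(x,t)$, set $x^+=x+w$, where $w$ solves

$$
\begin{array}{ll}
\min_w & (\nabla f(x)-ta)^Tw+\frac\gamma2\|w\|^2\\
\text{subject to} & c_i(x)+\nabla c_i(x)^Tw-tb_i=0,\ i\in\mathcal E,\\
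& c_i(x)+\nabla c_i(x)^Tw-tb_i\ge0,\ i\in\mathcal I .
\end{array}\tag{Predict}
$$

This is the subproblem of the linearization method [14]. One evaluation at $x$ determines it for all $t$.

**3.2.2. Corrector.** Let (Correct) be problem (1.1) with $f$ and the $c_i$ replaced by their second-order Taylor polynomials at $x$, as in [1]. Take as $x^+$ any KKT point of (Correct) with $\|x^+-x\|_\infty\le2\rho$.

> **Algorithm 1.** Start from $t=0$ and $x=x^*(0)$.
>
> 1. While $t<1$:
>    - If $d\le2$, increase $t$ by $h$ and apply the predictor once.
>    - If $d\ge3$, keep $x$ fixed and increase $t$ until the solution of (Predict) first has $\|w\|=\sigma$, or until $t=1$. Then apply the predictor $j$ times.
> 2. Apply the corrector at $t=1$ the number of times given in Theorem 4.6.

## 4. Convergence and optimality of the algorithm.

### 4.1. Preliminaries.

**LEMMA 4.1.** *Let $f_v$ and $c_i$ have locally Lipschitz Hessians, and let $x^*(t)$, $t\in[0,1]$, be a continuous path of KKT points. The MFCQ and the GSSOSC hold along the path if and only if there is one $M$ for which every $x^*(t)$ is $M$-regular.*

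*Proof.* Exact multipliers belong to $Y$, so (R2) and (R3) imply the two conditions.

Conversely, (R1) holds for large $M$ by compactness. Suppose that for each large integer $M$, (R2) or (R3) fails at some $t_M$ and $y^M$. Pass to a subsequence with $t_M\to t$. If $y^M$ were unbounded, a limit of $y^M/\|y^M\|$ would contradict the MFCQ at $x^*(t)$. Hence we may assume that $y^M$ tends to a multiplier $y$ at $x^*(t)$, and that (R3) fails at unit vectors tending to $w$. Then $\Pi_y(w)=0$ and $w^TH(x^*(t),y)w\le0$, contradicting the GSSOSC. ∎

**LEMMA 4.2** (see [16, sections 2 and 3]). *Consider $C^2$ programs whose functions and first two derivatives are jointly continuous in $x$ and a parameter $\tau$. Suppose that the MFCQ and the GSSOSC hold at a KKT point for $\tau=\tau_0$. Then every neighborhood of that point contains a KKT point for each $\tau$ sufficiently near $\tau_0$.*

The geometry of $G$ enters through

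$$T_\lambda(\psi)=\big(\mathcal D(\psi)+\lambda\|\psi\|^2\big)^{1/2},\qquad \omega(\lambda)=\max_{v\in V}\ \min_{\psi_v=1}T_\lambda(\psi).$$

The function $\omega$ is nondecreasing, and

$$\|\psi e\|\le\kappa T_\lambda(\psi)\ \text{ for all }\psi\quad\Longrightarrow\quad\|e\|_\infty\le\kappa\,\omega(\lambda).\tag{4.1}$$

**LEMMA 4.3.** *Let $0<\lambda\le1/2$ and $|V|\le N$. Then $\omega(\lambda)\le\sqrt{N\lambda}$. In addition, $\omega(\lambda)\le C\lambda^{1/4}$ if $d=1$, and $\omega(\lambda)\le C(\log(1/\lambda))^{-1/2}$ if $d=2$.*

*Proof.* For the first bound take $\psi\equiv1$. For the others, translate the chosen vertex to the origin. If $d=1$, take $\psi_v=(1-\sqrt\lambda|v|)_+$. Both terms of $T_\lambda^2$ are then $O(\sqrt\lambda)$.

If $d=2$, put $R=\lambda^{-1/4}$ and $\psi_v=(1-\log(1+|v|_1)/\log(1+R))_+$. There are $O(k+1)$ edges at distance $k$ from the origin, so

$$T_\lambda(\psi)^2\le\sum_{0\le k\le R}\frac{C}{(k+1)\log^2(1+R)}+C\lambda R^2\le\frac{C}{\log(1/\lambda)}.\qquad∎$$

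**LEMMA 4.4.** *There is $r=r(d,M)>0$ with the following property. Let $\bar x$ be $M$-regular. Let $J$ have the sparsity pattern that $G$ prescribes for $\nabla c$, and let all entries of $J-\nabla c(\bar x)$ and $g-(\nabla f(\bar x)-\bar a)$ be at most $r$ in absolute value. If $y$ satisfies (1.2) and $Jy=g$, then $y\in Y$.*

*Proof.* The stationarity residual of $y$ at $\bar x$ is at most $Cr(1+\|y\|_\infty)$. Choose $r$ with $Cr(2M+2)\le1/M$. If $\|y\|_\infty\le M+1$, we are done.

Otherwise, take an exact multiplier $\bar y$ and $\tau\in(0,1)$ such that $y^\tau=(1-\tau)\bar y+\tau y$ has $\|y^\tau\|_\infty=M+1$. Then $\tau\|y\|_\infty\le2M+1$, so the residual of $y^\tau$ is at most $Cr(2M+2)$. Thus $y^\tau\in Y$, contradicting (R2). ∎

### 4.2. Main results.

Put $\Lambda=3+\min\{\log N,\varepsilon^{-2}\}$.

**THEOREM 4.5.** *There are absolute constants $M_0$ and $\varepsilon_0>0$ such that, for all $d\ge1$, $M\ge M_0$, $N\ge1$, and $0<\varepsilon\le\varepsilon_0$,*

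$$
\mathcal K_d(M,N,\varepsilon)\ \asymp\ \log\log\frac1\varepsilon+
\begin{cases}
0,& d=1,\\
\Lambda/\log\Lambda,& d=2,\\
\sqrt N,& d\ge3 .
\end{cases}
$$

*The implied constants depend only on $d$ and $M$.*

This follows from the next two theorems.

**THEOREM 4.6.** *The parameters of Algorithm 1 can be chosen, depending only on $d$ and $M$, so that all its steps are defined on $\mathcal P_d(M,N)$ and the following hold.*

1. *If $d\le2$, every step size $h\le h_0(d,M)$ with $1/h$ an integer is admissible. The iterates $x_k$ of the first phase satisfy $\|x_k-x^*(kh)\|_\infty\le C\omega(h)$. This remains true if only $\|x_0-x^*(0)\|_\infty\le\sqrt h$.*
2. *If $d\ge3$, the first phase uses $O(\sqrt N)$ evaluations.*
3. *For $\varepsilon\le e^{-e}$, error $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ corrector steps if $d\ne2$, and after $O(\Lambda/\log\Lambda+\log\log(1/\varepsilon))$ corrector steps if $d=2$.*

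By Lemma 4.1, part 1 applied to a one-vertex graph gives a fixed step size for every problem in the setting of [9], even without the CRCQ.

**THEOREM 4.7.** *There are absolute constants $M_0$, $K_0$, $c_0>0$, and $\eta_0\in(0,1)$ with the following property. Every deterministic algorithm that makes at most $K$ evaluations has error at least*

1. *$\eta_0^{3^{K+1}}$ on some problem in $\mathcal P_1(M_0,1)$;*
2. *$c_0(K\log K)^{-1/2}$ on some problem in $\mathcal P_2(M_0,K^{11K})$, provided that $K\ge K_0$;*
3. *$\pi$ on some problem in $\mathcal P_3(M_0,8(K+1)^2)$.*

*These problems have $C^\infty$ functions and satisfy the CRCQ along the path. The bounds hold even if each evaluation returns derivatives of all orders.*

### 4.3. Proofs of the upper bounds.

Let $|w|_v$ be the Euclidean norm of the blocks of $w$ within graph distance two of $v$. Let $D_v$ be the largest value of $|\psi_{v'}-\psi_v|$ over the same vertices $v'$. Since degrees are bounded, $\sum_vD_v^2\le C\mathcal D(\psi)$. From $\psi_v^2\le2\psi_{v'}^2+2D_v^2$ we obtain

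$$\sum_v\psi_v^2|w|_v^k\le C\sum_v\psi_v^2\|w_v\|^k+C\mathcal D(\psi),\qquad k=2,3,\quad\|w\|_\infty\le1 .\tag{4.2}$$

**LEMMA 4.8.** *There is $r_0=r_0(d,M)\in(0,1/2]$ with the following property. Let $\bar x$ be $M$-regular for $P(\bar a,\bar b)$. For $k=0,1$, let $(x^k,y^k)$ be a KKT pair of $P(a^k,b^k)$ with $\|(x^k,a^k,b^k)-(\bar x,\bar a,\bar b)\|_\infty\le r_0$. Then $y^0,y^1\in Y$. Writing $e=x^1-x^0$, $\Delta a=a^1-a^0$, and so on, we have for every $\psi$*

$$\frac1{2M}\|\psi e\|^2\le\langle\psi e,\psi\Delta a\rangle+\langle\psi\Delta y,\psi\Delta b\rangle+C\|\psi\Delta b\|^2+C\mathcal D(\psi).\tag{4.3}$$

*Proof.* A constraint active at $x^k$ has slack $O(r_0)$ at $\bar x$. For small $r_0$, Lemma 4.4 therefore gives $y^k\in Y$. Hence $\hat y=(y^0+y^1)/2\in Y$ and $\|\Delta y\|_\infty\le2M$. Put

$$s^k=c(x^k)-b^k,\qquad \hat J=\tfrac12(\nabla c(x^0)+\nabla c(x^1)),\qquad \hat H=\int_0^1H(x^0+\tau e,\hat y)\,d\tau .$$

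Subtracting the two stationarity equations gives

$$\Delta a=\hat He-\hat J\Delta y .\tag{4.4}$$

If $v$ owns constraint $i$, the trapezoidal rule and (R1) give

$$\hat J_i^Te=\Delta s_i+\Delta b_i+O(|e|_v^3).\tag{4.5}$$

Write $X=\|\psi e\|$, $Z=\mathcal D(\psi)^{1/2}$, and $m_v=|\psi_v|\,|e|_v$. By (4.2), $\sum_vm_v^2\le C(X^2+Z^2)$. On the blocks of $v$ and its neighbors,

$$\psi e=\psi_ve+O(D_v),\qquad\psi^2e=\psi_v^2e+O(D_vm_v+D_v^2).\tag{4.6}$$

The matrix $\hat H$ is a sum of bounded local Hessians, one for each vertex. Each is within $O(r_0)$ of its counterpart in $H(\bar x,\hat y)$. Take the inner product of (4.4) with $\psi^2e$, and apply (4.5) and (4.6) at each vertex. The errors sum to

$$O\Big(\sum_v(r_0m_v^2+D_vm_v+D_v^2)\Big)=O(r_0X^2+XZ+Z^2).$$

We obtain

$$(\psi e)^TH(\bar x,\hat y)(\psi e)+S=\langle\psi e,\psi\Delta a\rangle+\langle\psi\Delta y,\psi\Delta b\rangle+O(r_0X^2+XZ+Z^2),\tag{4.7}$$

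where, by complementarity,

$$S=-\sum_i\psi_i^2\Delta y_i\Delta s_i=2\sum_{i\in\mathcal I}\psi_i^2\hat y_i(s_i^0+s_i^1)\ge0 .$$

We next show that $S$ controls the penalty term in (R3). By (4.5) and (4.6),

$$\nabla c_i(\bar x)^T(\psi e)=\psi_i(\Delta s_i+\Delta b_i)+O(r_0m_v+D_v).$$

For $i\in\mathcal E$ we have $\Delta s_i=0$. For $i\in\mathcal I$ we have both $|\Delta s_i|\le Cr_0$ and $|\Delta s_i|\le s_i^0+s_i^1$, so $\Delta s_i^2\le Cr_0(s_i^0+s_i^1)$. Therefore

$$M\,\Pi_{\hat y}(\psi e)\le Cr_0S+C\|\psi\Delta b\|^2+C(r_0^2X^2+Z^2).$$

If $Cr_0\le1$, then (R3) and (4.7) yield

$$X^2/M\le\langle\psi e,\psi\Delta a\rangle+\langle\psi\Delta y,\psi\Delta b\rangle+C\|\psi\Delta b\|^2+C(r_0X^2+XZ+Z^2).$$

Decreasing $r_0$ and applying Young's inequality to $XZ$ proves (4.3). ∎

**LEMMA 4.9.** *There are $\gamma>0$, $\theta\in(0,1)$, $C_1$, and $0<\rho\le\min\{r_0/4,1/(4C_1)\}$, depending only on $d$ and $M$, with the following properties. Let $e=x-x^*(t)$ satisfy $\|e\|_\infty\le\rho$, and write $e^+=x^+-x^*(t)$.*

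(a) *If $x^+$ is a KKT point of a subproblem at $(x,t)$ and $\|e^+\|_\infty\le3\rho$, then for all $\psi$*

$$\|\psi e^+\|\le\theta\big(\|\psi e\|+\mathcal D(\psi)^{1/2}\big)\qquad\text{for (Predict)},\tag{4.8}$$

$$\|\psi e^+\|^2\le C_1\big(\|e\|_\infty\|\psi e\|^2+\mathcal D(\psi)\big)\qquad\text{for (Correct)}.\tag{4.9}$$

(b) *Suppose that every vector $e^+$ satisfying the relevant inequality for all $\psi$ has $\|e^+\|_\infty<\rho$. Then the step is defined and satisfies that inequality.*

*Proof.* (a) Let $w=x^+-x=e^+-e$. Let $\tilde c$ be the model of $c$ used in the subproblem, and let $y^+$ be any of its multipliers at $x^+$. If $(1+\gamma)\rho$ is small, Lemma 4.4 at $\bar x=x^*(t)$ gives $y^+\in Y$. The pair $(x^+,y^+)$ is a KKT pair of $P(ta+\Delta a,tb+\Delta b)$ with

$$\Delta a=\nabla f(x^+)-\nabla c(x^+)y^+-ta,\qquad\Delta b=c(x^+)-\tilde c(x^+).$$

For small $(1+\gamma)\rho$, Lemma 4.8 applies to $x^*(t)$ and $x^+$. The two terms of (4.3) containing $\Delta b$ are at most $C\sum_i\psi_i^2|\Delta b_i|$. Put $X=\|\psi e^+\|$ and $W=\|\psi w\|$.

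For (Predict), $(\Delta a+\gamma w)_v=O(|w|_v)$ and $\Delta b_i=O(|w|_v^2)$, with constants independent of $\gamma$. By (4.2), (4.3), and Young's inequality,

$$\frac{X^2}{4M}\le-\gamma\langle\psi e^+,\psi w\rangle+C_0\big(W^2+\mathcal D(\psi)\big),$$

where $C_0$ is independent of $\gamma$. Fix $\gamma=2C_0$, and only then choose $\rho$. Since $2\langle\psi e^+,\psi w\rangle=X^2+W^2-\|\psi e\|^2$, we get

$$\Big(\gamma+\frac1{2M}\Big)X^2\le\gamma\big(\|\psi e\|^2+\mathcal D(\psi)\big).$$

This gives (4.8) with $\theta^2=\gamma/(\gamma+1/(2M))$.

For (Correct), $\Delta a_v=O(|w|_v^2)$ and $\Delta b_i=O(|w|_v^3)$. The same inequalities give

$$X^2\le C\sum_v\psi_v^2\|w_v\|^3+C\mathcal D(\psi)\le C\|e\|_\infty\|\psi e\|^2+C\rho X^2+C\mathcal D(\psi).$$

For small $\rho$ this is (4.9).

(b) We first check that each point considered in (a) satisfies the MFCQ and the GSSOSC for its subproblem. The MFCQ holds because all multipliers lie in the bounded set $Y$. The GSSOSC is clear for (Predict). For (Correct), the Lagrangian Hessian and the constraint Jacobian differ from $H(x^*(t),y^+)$ and $\nabla c(x^*(t))$ by $O(\rho)$ in operator norm, by sparsity. By (R3), the Hessian is then at least $1/M-C\rho>0$ on the required subspace.

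For $\tau\in[0,1]$, form the subproblem at $x^*(t)+\tau e$. Let $\mathcal T$ be the set of $\tau$ for which it has a KKT point with $\|e^+\|_\infty\le\rho$. This set contains $0$, and it is closed because the multipliers are bounded by $M$.

Replacing $e$ by $\tau e$ only decreases the right sides of (4.8) and (4.9). By (a) and the hypothesis, every such KKT point has $\|e^+\|_\infty<\rho$. Lemma 4.2 shows that $\mathcal T$ is open in $[0,1]$, so $1\in\mathcal T$.

For (Predict), the point found is the unique solution. For (Correct), it lies within $2\rho$ of $x$, and (a) applies to every KKT point within that distance. ∎

*Proof of Theorem 4.6.* **Part 1.** Let $|t'-t|\le h\le r_0$ and $\Delta x=x^*(t')-x^*(t)$. If $\|\Delta x\|_\infty\le r_0$, then (4.3) and (R2) give

$$\|\psi\Delta x\|\le C_2T_h(\psi)\quad\text{for all }\psi .\tag{4.10}$$

Choose $\kappa$ with $\theta(\kappa+C_2+1)\le\kappa$ and $\kappa^2\ge\max\{M,2C_1\}$. Since $d\le2$, Lemma 4.3 provides $h_0\le r_0$, independent of $G$, such that

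$$(\kappa+C_2)\,\omega(h_0)<\rho .\tag{4.11}$$

Let $h\le h_0$. By (4.1), inequality (4.10) implies $\|\Delta x\|_\infty<r_0$. Continuity of the path then shows that (4.10) holds whenever $|t'-t|\le h$.

We claim that $e_k=x_k-x^*(kh)$ satisfies $\|\psi e_k\|\le\kappa T_h(\psi)$ for all $\psi$. This holds for $k=0$ because $\kappa^2\ge M$. Assume it for $k$, and let $e=x_k-x^*((k+1)h)$. Then $\|\psi e\|\le(\kappa+C_2)T_h(\psi)$, so $\|e\|_\infty<\rho$. Inequality (4.8) implies

$$\|\psi e^+\|\le\theta(\kappa+C_2+1)T_h(\psi)\le\kappa T_h(\psi),$$

and hence $\|e^+\|_\infty<\rho$. Lemma 4.9(b) completes the induction, and (4.1) gives the error bound.

**Part 2.** We first bound the length of the path. Take a partition of $[0,1]$ so fine that Lemma 4.8 applies to consecutive points, and choose one multiplier at each point. With $\psi\equiv1$, inequality (4.3) and $\|a\|^2,\|b\|^2\le MN$ give

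$$\frac{\|\Delta x\|^2}{\Delta t}\le4M\,b^T\Delta y+CN\Delta t .$$

The quantity $b^Ty$ is, up to a negative factor, the objective of the jump program in [9]. Its increments telescope, and $|b^Ty|\le M^2N$. By the Cauchy–Schwarz inequality,

$$\sum\|\Delta x\|\le\Big(\sum\frac{\|\Delta x\|^2}{\Delta t}\Big)^{1/2}\le C\sqrt N .$$

Thus the path has Euclidean length at most $C\sqrt N$.

Now use Lemma 4.9 with $\psi\equiv1$. If $\|e\|\le\rho$, the predictor is defined and $\|e^+\|\le\theta\|e\|$. Consequently

$$(1-\theta)\|e\|\le\|w\|\le2\|e\| .\tag{4.12}$$

Set $\sigma=(1-\theta)\rho/2$, and choose $j$ with $\theta^j\rho\le\sigma/4$.

Suppose that a pass starts at $(x_k,t_k)$ with $\|x_k-x^*(t_k)\|\le\sigma/4$. Let $w(t)$ solve (Predict) at $(x_k,t)$. This solution exists as long as $\|x_k-x^*(t)\|\le\rho$. It is continuous in $t$, because the program is strictly convex and only its linear term and right-hand side vary, both affinely.

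By (4.12), $\|w(t_k)\|\le\sigma/2$, and $\|w(t)\|\ge2\sigma$ if the distance reaches $\rho$. So the distance at the selected value $t_{k+1}$ is at most $\rho$, and $j$ predictor steps restore the bound $\sigma/4$.

If $t_{k+1}<1$, then (4.12) gives $\|x_k-x^*(t_{k+1})\|\ge\sigma/2$, so that $\|x^*(t_{k+1})-x^*(t_k)\|\ge\sigma/4$. The length bound limits the number of passes to $O(\sqrt N)$.

**Part 3.** Let $d\ge3$. Inequality (4.9) with $\psi\equiv1$ gives $\|e^+\|^2\le C_1\|e\|^3\le\|e\|^2/4$. By Lemma 4.9(b), the corrector steps are defined and converge with order $3/2$.

Let $d\le2$. Suppose that $\|\psi e\|\le\kappa T_\lambda(\psi)$ for all $\psi$, where $\lambda\le h$. By (4.11), $\nu=C_1\kappa\,\omega(\lambda)\le1/4$. Then (4.9) implies

$$\|\psi e^+\|^2\le\nu\kappa^2\big(\mathcal D(\psi)+\lambda\|\psi\|^2\big)+C_1\mathcal D(\psi)\le\kappa^2T_{\nu\lambda}(\psi)^2 .$$

By Lemma 4.9(b), all corrector steps are defined. The error after $k$ of them is at most $\kappa\,\omega(\lambda_k)$, where

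$$\lambda_0=h,\qquad\lambda_{k+1}=C_1\kappa\,\omega(\lambda_k)\lambda_k\le\lambda_k/4 .$$

If $d=1$, then $\lambda_{k+1}\le C\lambda_k^{5/4}$, and $O(\log\log(1/\varepsilon))$ steps suffice.

If $d=2$, the numbers $\ell_k=\log(1/\lambda_k)$ satisfy

$$\ell_{k+1}-\ell_k\ge\max\{\log4,\ \tfrac12\log\ell_k-C\}.$$

It follows that $\ell_k\ge k$, and then that $\ell_k\ge C^{-1}k\log k$. For any fixed $A\ge2$, we therefore have $\ell_k\ge A\Lambda$ after $O(\Lambda/\log\Lambda)$ steps.

If $\varepsilon^{-2}\le\log N$, the error is now at most $C\ell_k^{-1/2}\le\varepsilon$, provided that $A$ is large. Otherwise $\lambda_k\le N^{-2}$, so from this point on $\omega(\lambda_k)\le\sqrt{N\lambda_k}\le\lambda_k^{1/4}$. The argument for $d=1$ finishes the proof. ∎

### 4.4. Proofs of the lower bounds.

In the proof of Theorem 4.7 all constants are absolute. Fix a smooth $\chi\ge0$ with compact support in $(-1,1)$ and $\chi=1$ on $[-1/2,1/2]$. In each construction, the function used to answer a query agrees with the final function near the query point. Derivatives of all orders may therefore be disclosed.

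*Proof of Theorem 4.7, part 1.* Consider the unconstrained minimization of $F(\xi)-t\xi$ over $\xi\in\mathbb R$. Start with $F_0=\xi^2/2$, $m_0=1$, and a small $\eta_0$. We maintain that

$$F_k'(\xi)=1+\xi-m_k\quad\text{on }I_k=(m_k-\eta_k,m_k+\eta_k),$$

and that the first $k$ queries lie outside $I_k$.

Put $\eta_{k+1}=\eta_k^3$. Given the next query, choose $m_{k+1}=m_k\pm\eta_{k+1}$ at distance at least $\eta_{k+1}$ from it. Answer with

$$F_{k+1}(\xi)=F_k(\xi)-(m_{k+1}-m_k)(\xi-m_k)\,\chi\big((\xi-m_k)/\eta_k\big).$$

The invariant is preserved, and $I_{k+1}\subset I_k$. The change is compactly supported in $I_k$, and its first three derivatives are $O(\eta_k)$.

Treat the output as query $K+1$, and let $F=F_{K+1}$. For small $\eta_0$ we have $|F''-1|\le1/2$ and $|F'''|\le1$. The problem is thus in $\mathcal P_1(M_0,1)$, with $x^*(0)=0$ and $x^*(1)=m_{K+1}$. The error is at least $\eta_{K+1}=\eta_0^{3^{K+1}}$. ∎

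*Proof of Theorem 4.7, part 2.* We stack collectors so that each evaluation uncovers only one level.

**The program.** Let $L=K^5$. A structure of level $0$ is one vertex with an output variable $z$. A structure of level $k\ge1$ consists of $L$ structures of level $k-1$ placed side by side, called its children, with a square of side $L^k$ on top. The square carries a collector whose output vertex is its top left corner. The output vertex of each child is adjacent to a distinct vertex in the bottom row of the square.

We use one structure of level $K+1$. It has at most $2L^{2K+2}\le K^{11K}$ vertices for large $K$. By the resistance bound in section 2.2, all its collectors can use the same

$$\alpha=(CK\log K)^{-1/2}.$$

Put $\eta=\alpha/(4(K+1))$. Divide $(0,\alpha/2)$ into $K+1$ disjoint open *slots* of length $2\eta$. The first slot has center $\eta$.

The objective is the sum of the collector objectives and of the terms $\frac12z^2-t\eta z$ at level $0$. A collector vertex adjacent to a child with output $z'$ receives the input

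$$g(z')=\frac{\alpha m}{L}\,\chi\Big(\frac{z'-m'}{\eta}\Big).\tag{4.13}$$

Here $m'$ is a slot center, called the *target* of the child, and $m\in[0,\alpha/2]$ is the target of the receiving collector. All other inputs are zero. The targets at level $0$ equal $\eta$, and the rest are chosen below.

The first three derivatives of (4.13) are bounded by

$$\frac{C\alpha^2}{L\eta^3}\le\frac{CK^3}{L\alpha}\le\frac14$$

for large $K$. Each output appears in at most one input.

**The path.** Eliminating the variables $s$ leaves a maximum, over collector multipliers in $[0,1]$, of functions of $(u,z)$ that are strongly convex with modulus $3/4$. So there is a unique minimizer $x^*(t)$, and it is continuous in $t$.

The MFCQ holds everywhere, since increasing all $s_v$ increases every constraint. Hence $x^*(t)$ is a KKT point. Conversely, every KKT point equals $x^*(t)$, because its Lagrangian is convex.

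At $t=0$ the origin is a KKT point, so $x^*(0)=0$. At $t=1$, set every output equal to its target. A collector with target $m$ then receives total input $\alpha m\le\alpha^2/2$, and every $g'$ vanishes at the corresponding child output. The KKT points of Lemma 2.1 therefore combine into a KKT point of the whole program. Thus every output of $x^*(1)$ equals its target.

**Regularity.** Stationarity bounds $u$ and $z$ by $2$ in the maximum norm along the path, which gives (R1). Let $M\ge2$ and $y\in Y$. Approximate stationarity in $s_v$ shows that the two multipliers at $v$ have sum in $[1/2,3/2]$. This gives (R2), and

$$w^TH(x^*(t),y)w\ge\tfrac12(\|w_u\|^2+\|w_z\|^2).$$

One of the two multipliers at $v$ is at least $1/4$. The derivative of its constraint in the direction $w$ is $w_{s_v}$ plus a bounded local combination of entries of $w_u$ and $w_z$. Hence

$$\|w\|^2\le C\big(\|w_u\|^2+\|w_z\|^2+\Pi_y(w)\big),\tag{4.14}$$

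and (R3) holds for an absolute $M_0$.

Consider a vanishing linear combination of constraint gradients. In the top collector, the $u$ components force the coefficients of the first constraints in (2.1) to be equal, and the $z$ component forces them to vanish. The $s$ components eliminate the coefficients of the bounds. Descending through the levels shows that all coefficients vanish. So the LICQ holds, although we claim no uniform constant for it, and the CRCQ follows.

**The adversary.** On receiving query $k\le K$, choose the target of each collector of level $k$ as follows. The first $k$ queries assign at most $K$ values to its output variable, so some slot contains none of them. Take the center of that slot.

This fixes the inputs (4.13) of level $k$. Answer the query with the inputs fixed so far, and with zero inputs at all higher levels.

These answers are consistent with the final program. An input of level $k$ has compact support in the target slot of a child. That slot avoids queries $1,\dots,k-1$, which are exactly the queries at which the input was reported as zero before being fixed.

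After the algorithm stops, the target at level $K+1$ is still free. Choose $0$ or $\alpha/2$, whichever is farther from the corresponding entry of $\hat x$. The error is at least $\alpha/4$. ∎

*Proof of Theorem 4.7, part 3.* Put $k=K+1$. We make two collector outputs circle a point $k$ times, and hide one bit in each revolution.

**The rotating outputs.** Take a cube in $\mathbb Z^3$ of side $\lceil k^{2/3}\rceil$. It has between $k^2$ and $8k^2$ vertices. Place two collectors on it, with a common output vertex $o$ and outputs $z_1,z_2$. Now $\alpha$ is an absolute constant.

Let $\delta=1/(3k)$. For collector $\ell\in\{1,2\}$, assign times $\tau_v$ to $k^2$ vertices so that each value $(3i+\ell)\delta$, $0\le i<k$, occurs $k$ times. At each of these vertices add variables $p_v,\zeta_v$ for that collector, with cost $p_v+5\zeta_v$ and constraints

$$p_v\ge0,\quad p_v+\zeta_v\ge\delta,\qquad\zeta_v\ge t-\tau_v,\quad\zeta_v\ge\tau_v-t .\tag{4.15}$$

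The input is $q_v=\alpha^2p_v$ at these vertices and zero elsewhere.

Define the path by

$$\zeta_v=|t-\tau_v|,\qquad p_v=(\delta-|t-\tau_v|)_+,$$

and by Lemma 2.1. The lemma applies because each collector has total input at most $\alpha^2k\delta=\alpha^2/3$.

To check stationarity, denote the multipliers at $v$ by $y_1,y_2$ for (2.1) and $y_3,\dots,y_6$ for (4.15), in the order displayed. The equations for $s_v,p_v,\zeta_v$ are

$$y_1+y_2=1,\qquad y_3+y_4=1+\alpha^2y_1,\qquad y_5+y_6=5-y_4 .\tag{4.16}$$

Lemma 2.1 supplies $y_1$ and $y_2$. The remaining right sides are positive, and each pair in (4.15) contains an active constraint. So (4.16) has a nonnegative complementary solution, and the path consists of KKT points. At $t=\tau_v$ the multiplier jumps from $y_6$ to $y_5$.

The point $(z_1,z_2)$ starts at the origin and travels $k$ times counterclockwise around the triangle with vertices $(0,0)$, $(\alpha/3,0)$, and $(0,\alpha/3)$. Let $\varphi(t)$ be its continuous polar angle about the centroid, with $\varphi(0)=\varphi_0=-3\pi/4$. Then $\varphi(1)=\varphi_0+2\pi k$.

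**The hidden bits.** Let $\Theta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\beta\in\{0,1\}^k$ put

$$\Gamma(\varphi)=2\pi\sum_{i=0}^{k-1}\beta_i\,\Theta(\varphi-\varphi_0-2\pi i).$$

The derivatives of $\Gamma$ are bounded independently of $k$. At $o$, add variables $\varphi,\xi$ with zero cost and the equality constraints

$$(z_1-\alpha/9)\sin\varphi-(z_2-\alpha/9)\cos\varphi=0,\qquad\sin(\xi-\Gamma(\varphi))=0 .\tag{4.17}$$

Extend the path by $\varphi(t)$ and $\xi(t)=\Gamma(\varphi(t))$, with zero multipliers for (4.17). It is still a continuous KKT path. Its initial point does not depend on $\beta$, and

$$\xi(1)=2\pi\sum_i\beta_i .$$

**Regularity.** Condition (R1) holds because $u$ and $z$ are bounded in the maximum norm. Along the path, the Jacobian of (4.17) in $(\varphi,\xi)$ is triangular. Its diagonal entries are the distance from $(z_1,z_2)$ to the centroid and $1$, so its inverse is bounded.

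Let $M\ge2$ and $y\in Y$. Approximate stationarity in $(\varphi,\xi)$ shows that the two equality multipliers are $O(1/M)$. Equations (4.16) hold up to $1/M$, so each pair of inequality multipliers has sum in $[1/2,6]$. This proves (R2).

Each pair contains a multiplier of size at least $1/4$. Together with the equalities, these constraints control successively the $\zeta$, $p$, $s$, $\varphi$, and $\xi$ components of a direction $w$, which gives (4.14). All inequalities are linear, so

$$w^TH(x^*(t),y)w\ge\|w_u\|^2+\|w_z\|^2-(C/M)\|w\|^2 .$$

The left side of (R3) is therefore at least $(1/C-C/M)\|w\|^2$. This exceeds $\|w\|^2/M$ for $M\ge M_0$ and $w\ne0$.

The CRCQ holds as well. The inequalities are linear and do not involve $(\varphi,\xi)$, while the Jacobian of the equalities in these two variables is nonsingular.

**The adversary.** Answer all queries with $\beta=0$. By periodicity of the sine, changing $\beta_i$ alters the problem functions only where $\varphi-\varphi_0-2\pi i\in[1,2]$. These $k$ closed sets are disjoint and there are fewer than $k$ queries, so one set contains no query.

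Changing the corresponding bit preserves every answer and changes $\xi(1)$ by $2\pi$. On one of the two problems the error is at least $\pi$. ∎

*Proof of Theorem 4.5.* Theorem 4.6, with $h=1/\lceil1/h_0\rceil$ when $d\le2$, gives the upper bounds.

The classes increase with $d$, $M$, and $N$. Part 1 of Theorem 4.7 therefore gives $\mathcal K_d\ge C^{-1}\log\log(1/\varepsilon)$ in all cases, for $\varepsilon\le\varepsilon_0$. Part 2 shows that $\mathcal K_2>K$ whenever $K\ge K_0$ and $CK\log K\le\min\{\log N,\varepsilon^{-2}\}$. Hence $\mathcal K_2\ge C^{-1}\Lambda/\log\Lambda$ for large $\Lambda$. Part 3 gives $\mathcal K_d\ge\lfloor\sqrt{N/8}\rfloor$ for $d\ge3$.

Bounded values of $\Lambda$ or $N$ are covered by the first of these bounds. The maximum of two lower bounds is at least half their sum, which completes the proof. ∎

## 5. Discussion.

Condition (R2) follows from a primal form of the MFCQ with uniform constants. Suppose that $\|\bar a\|_\infty\le1$ and that (R1) holds with a constant $M_1$. Suppose also that for each choice of signs on $\mathcal E$ there is a direction $w$ with $\|w\|_\infty\le M_1$ such that $\nabla c_i(\bar x)^Tw$ equals the chosen sign on $\mathcal E$ and is at least $1$ on inequalities with slack at most $1/M_1$.

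Let $M\ge M_1$ and $y\in Y$, and use the signs of $y_{\mathcal E}$. Put $\psi_v=\exp(-\eta|v-v_0|_1)$ for a vertex $v_0$. For small $\eta=\eta(d,M_1)$,

$$\tfrac12\sum_i\psi_i|y_i|\le(\psi w)^T\nabla c(\bar x)y\le\|\psi w\|_1\|\nabla c(\bar x)y\|_\infty\le C(d,M_1).$$

Since $v_0$ is arbitrary, (R2) holds for an $M$ independent of $N$. In optimal control, this hypothesis says that the linearized dynamics can absorb bounded disturbances with bounded effort while moving away from the nearly active bounds.

The results have the following limits.

- We count evaluations and assume that subproblems are solved exactly. The predictor is a convex quadratic program, but the corrector may be nonconvex.
- The lower bounds are worst-case statements about deterministic algorithms, and we have not optimized the dependence on $M$.
- In the three-dimensional example, the angle $\varphi$ travels a distance of order $\sqrt N$. We have not determined the complexity for $d\ge3$ when the path must remain in a fixed bounded box.

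## 6. Conclusion.

Under uniform smoothness, Mangasarian–Fromovitz, and strong second-order conditions, we have determined the deterministic evaluation complexity of path-following on lattices, in both size and accuracy. Dual-degenerate optimal control problems admit a step size and a superlinear corrector that are independent of the horizon. Planar problems keep the uniform step size, but no method converges on them at a size-independent linear rate. In higher dimensions, order $\sqrt N$ evaluations are necessary and sufficient for any fixed small accuracy. The corresponding questions for randomized algorithms and for probability-weighted scenario trees are not addressed here.
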